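# Cross-Validation Ensembles as Averages of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen and Larsen showed that the networks produced by leave-$v$-out cross-validation are best combined with equal weights, and that this ensemble has the expected generalization error of the network trained on all data, up to $o(1/N)$. We give a short proof which includes all remainder estimates. To first order, a trained network is an average of orthogonal terms, one for each example. An ensemble only reweights these terms, and both assertions can be read off the coefficients. For independent examples, equal weights are exactly optimal at every sample size.

Small examples show that the regularity conditions left implicit in the original cannot be omitted.

## 1 Introduction

Let a network $F(\boldsymbol x,\boldsymbol w)$ be fitted to $N$ input-output pairs by regularized least squares. Cross-validation cuts the data into $K$ blocks and trains $K$ networks, each with one block withheld. One may then predict with a linear combination of these networks, or train a new network on all the data.

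Theorem 3 of (Hansen & Larsen, 1996) says that the best combination is the plain average, and that this average is as good as the new network. The original proof imports a test error formula from (Larsen & Hansen, 1994) and expands the ensemble error to second order in $K$ weight vectors. It then computes their cross-covariances from the overlaps of the training sets and solves a Lagrange problem. The remainders are treated formally.

It is well known that averaging over subsamples preserves the linear part of an estimator, see e.g. (Efron, 1982), (Friedman & Hall, 2007) and, for balanced overlapping subsamples, (Knight & Bassett, n.d.). The closest short argument is that of (Rosenblatt & Nadler, 2016) for a fixed number of disjoint training sets. It quotes the linear expansion from the theory of M-estimators and gives equivalence in probability, which does not control expected errors. Mean square bounds for disjoint sets are proved in (Zhang *et al.*, 2013), using convex losses, Lipschitz Hessians and eighth moments. The grouped jackknife is treated in (Li *et al.*, 2026) under conditions imposed on the remainders.

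In this paper we use the same averaging principle. The simplification is that the required *mean square* expansion follows from the equation "gradient equals zero" and one elementary tail estimate, with only finite noise variance. After that, the ensemble theorem takes a few lines. No test error formula is imported, and neither cross-covariances, Lagrange multipliers nor empirical process theory are needed.

## 2 Training on Subsets

The setting is that of (Hansen & Larsen, 1996). The data $D$ consist of $N$ examples with $y_\alpha=\phi(\boldsymbol x_\alpha)+n_\alpha$. The noise is white, independent of the inputs, and has mean zero and variance $\sigma_n^2<\infty$. The model is complete: $\phi=F(\cdot,\boldsymbol w^\circ)$ for some $\boldsymbol w^\circ\in\mathbb R^m$.

Split $D$ into $K\ge2$ blocks of size $v=N/K$, and let $D_\beta$ be $D$ without block $\beta$. Throughout, $S$ is one of $D,D_1,\dots,D_K$, so $|S|\ge N/2$. Order symbols in $N$ are uniform in $S$ and $K$. In particular, leave-one-out is included.

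Training on $S$ gives the network $f_S=F(\cdot,\widehat{\boldsymbol w}_S)$, where $\widehat{\boldsymbol w}_S$ minimizes

$$C_S(\boldsymbol w)=\sum_{\alpha\in S}\big(y_\alpha-F(\boldsymbol x_\alpha,\boldsymbol w)\big)^2+R(\boldsymbol w).\tag{1}$$

Ties are broken by a fixed measurable rule depending only on the cost function.

We write $\langle\cdot\rangle$ for expectation. For a predictor $f$, let $\|f\|_{\boldsymbol x}$ be its root mean square over an independent test input, and $\|f\|$ its root mean square over both the test input and $D$. The expected generalization error, assumed finite, is

$$\mathcal E(f)=\big\langle(y-f(\boldsymbol x))^2\big\rangle=\sigma_n^2+\|f-\phi\|^2.\tag{2}$$

### 2.1 Regularity Conditions

The original calculation replaces sample averages by their means, inverts the Hessian, and averages a local Taylor expansion over all training sets. We state one condition for each of these steps. Section 4 shows that the theorem becomes false if any one of them is deleted.

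Put

$$L(\boldsymbol w)=\|F(\cdot,\boldsymbol w)-\phi\|_{\boldsymbol x}^2,\qquad \boldsymbol h(\boldsymbol x)=\nabla_{\boldsymbol w}F(\boldsymbol x,\boldsymbol w^\circ),\qquad \boldsymbol H=\nabla^2L(\boldsymbol w^\circ)=2\langle\boldsymbol h\boldsymbol h^\top\rangle.$$

If $a$ is a function of one example, $\bar a_S$ denotes its average over $S$. Fix a closed ball $W$, of any size, with $\boldsymbol w^\circ$ in its interior. On $C^2(W)$ let $|\cdot|_*$ be the largest of the supremum norms of a function, its gradient and its Hessian.

**(A1) Averaging.** Each example has the law of the test example. There is a constant $c$ such that $\langle\bar a_S^2\rangle\le c\langle a^2\rangle/N$ for every centered real $a$. If $a$ is also bounded, then $\langle\bar a_S^4\rangle=o(1/N)$.

**(A2) Smoothness and non-degeneracy.** $R$ and $F(\boldsymbol x,\cdot)$ belong to $C^2(W)$, and $\langle|F(\boldsymbol x,\cdot)|_*^4\rangle<\infty$. The matrix $\boldsymbol H$ is non-singular. Every zero of $L$ in $W$ is carried to $\boldsymbol w^\circ$ by a *symmetry*, i.e., a continuous map $W\to W$ leaving $F$ and $R$ unchanged, such as a permutation of hidden units.

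**(A3) Localization.** Weights outside $W$ contribute negligibly:
$$\big\langle(1+L(\widehat{\boldsymbol w}_S))\,\mathbf 1\{\widehat{\boldsymbol w}_S\notin W\}\big\rangle=o(1/N).$$

Condition (A1) holds for independent examples, by expanding the powers. It also holds under dependence of finite range, by splitting the data into finitely many subsequences of independent examples. Condition (A3) is automatic if training is restricted to $W$. For unrestricted training it is a hypothesis.

### 2.2 A Tail Estimate

The following estimate is of the type studied in (Baum & Katz, 1965). Its proof uses approximation by finitely valued variables, as in the law of large numbers of (Mourier, 1953).

**Theorem 1** *Assume (A1). Let $\xi$ be a centered $C^2(W)$-valued function of one example, with $\langle|\xi|_*^2\rangle<\infty$. For every $\eta>0$,*

$$\big\langle|\bar\xi_S|_*^2\,\mathbf 1\{|\bar\xi_S|_*>\eta\}\big\rangle=o(1/N).\tag{3}$$

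**Proof** Let $0<t\le\eta/4$. Since $C^2(W)$ is separable, there is a centered, finitely valued function $\psi$ of one example such that $r=|\xi-\psi|_*$ satisfies $\langle r^2\rangle\le t^2$. When $|\bar\xi_S|_*>\eta$,

$$\tfrac12|\bar\xi_S|_*\le|\bar\xi_S|_*-\tfrac\eta2\le\big(|\bar\psi_S|_*-\tfrac\eta4\big)+\big(\bar r_S-\langle r\rangle\big)\le\frac{|\bar\psi_S|_*^2}{\eta}+\big|\bar r_S-\langle r\rangle\big|.$$

Apply (A1) to the finitely many coordinates of $\psi$ and to $r-\langle r\rangle$. The right side has root mean square at most $o(N^{-1/2})+t\sqrt{c/N}$, and $t$ is arbitrarily small. ■

## 3 Mean Square Error Learning

### 3.1 A Single Network

Assign to example $\alpha$ the function

$$z_\alpha(\boldsymbol x)=2n_\alpha\,\boldsymbol h(\boldsymbol x)^\top\boldsymbol H^{-1}\boldsymbol h(\boldsymbol x_\alpha).\tag{4}$$

Since the noise is white and independent of the inputs, the $z_\alpha$ are orthogonal for $\|\cdot\|$. Since $\langle\boldsymbol h\boldsymbol h^\top\rangle=\boldsymbol H/2$, each has $\|z_\alpha\|^2=\sigma_n^2m$.

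To show that training averages these functions, we regard the cost as a perturbation of $L$. Related perturbation arguments appear in (Clarke, 1983), (Kuchibhotla, 2018) and (Giordano *et al.*, 2019).

**Theorem 2** *Under (A1)–(A3),*

$$\|f_S-\phi-\bar z_S\|=o(N^{-1/2}).\tag{5}$$

**Proof** We may assume $\widehat{\boldsymbol w}_S\in W$. Indeed, replacing it by a minimizer over $W$ whenever it lies outside changes $f_S$ by $o(N^{-1/2})$ in norm, by (A3).

Let $d=F(\boldsymbol x,\cdot)-\phi(\boldsymbol x)$ and $\xi=d^2-2nd-L$. By (A2), Theorem 1 applies to $\xi$. Up to a term free of $\boldsymbol w$,

$$C_S/|S|=L+X,\qquad X=\bar\xi_S+R/|S|.$$

The gradient of the perturbation at $\boldsymbol w^\circ$ is

$$\boldsymbol g=\nabla X(\boldsymbol w^\circ)=-\frac2{|S|}\sum_{\alpha\in S}n_\alpha\boldsymbol h(\boldsymbol x_\alpha)+\frac{\nabla R(\boldsymbol w^\circ)}{|S|}.$$

Thus $\langle|\boldsymbol g|^2\rangle=O(1/N)$ and $\|\bar z_S+\boldsymbol h^\top\boldsymbol H^{-1}\boldsymbol g\|=o(N^{-1/2})$. It remains to bound

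$$\rho=f_S-\phi+\boldsymbol h^\top\boldsymbol H^{-1}\boldsymbol g.$$

*Small perturbations.* This step is deterministic, and its order symbols refer to $|X|_*\to0$. Comparing the costs at $\widehat{\boldsymbol w}_S$ and $\boldsymbol w^\circ$ gives $L(\widehat{\boldsymbol w}_S)\le2|X|_*$. The points of $W$ which no symmetry carries into a given open neighborhood of $\boldsymbol w^\circ$ form a compact set on which $L>0$. So, after a symmetry, $\widehat{\boldsymbol w}_S\to\boldsymbol w^\circ$. The minimum is then interior, and integrating the Hessian along the segment from $\boldsymbol w^\circ$ gives

$$\mathbf 0=\nabla(L+X)(\widehat{\boldsymbol w}_S)=\boldsymbol g+(\boldsymbol H+o(1))(\widehat{\boldsymbol w}_S-\boldsymbol w^\circ).\tag{6}$$

Hence $\widehat{\boldsymbol w}_S-\boldsymbol w^\circ=-\boldsymbol H^{-1}\boldsymbol g+o(|\boldsymbol g|)$, and Taylor's formula for $F$ yields $\|\rho\|_{\boldsymbol x}=o(|\boldsymbol g|)$. Given $\varepsilon>0$, we can therefore fix $\eta>0$ such that $\|\rho\|_{\boldsymbol x}\le\varepsilon|\boldsymbol g|$ whenever $|X|_*\le2\eta$.

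*Large perturbations.* Take $N$ so large that $|R|_*/|S|\le\eta$. The previous step covers $|\bar\xi_S|_*\le\eta$. Otherwise $|\boldsymbol g|\le2|\bar\xi_S|_*$ and $1<|\bar\xi_S|_*/\eta$. As $L$ is bounded on $W$, it follows that $\|\rho\|_{\boldsymbol x}\le B|\bar\xi_S|_*$ for a constant $B=B(\eta)$.

In both cases,

$$\|\rho\|_{\boldsymbol x}\le\varepsilon|\boldsymbol g|+B\,|\bar\xi_S|_*\,\mathbf 1\{|\bar\xi_S|_*>\eta\}.\tag{7}$$

By (3), $\|\rho\|\le\varepsilon\langle|\boldsymbol g|^2\rangle^{1/2}+o(N^{-1/2})$. Since $\varepsilon$ is arbitrary, (5) follows. ■

### 3.2 The Ensemble

For real weights $u_\beta$, not depending on the data and satisfying $\sum_\beta u_\beta=1$, define

$$\bar F_u=\sum_{\beta=1}^Ku_\beta f_{D_\beta}.$$

Write $\bar F$ for the ensemble with $u_\beta=1/K$.

**Theorem 3** *Under (A1)–(A3) the following hold.*

1. *Equal weights minimize the expected generalization error to order $1/N$. Precisely,*
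$$\mathcal E(\bar F_u)=\sigma_n^2+\frac{\sigma_n^2m}{N}\left[1+\frac{K}{(K-1)^2}\sum_{\beta=1}^K\Big(u_\beta-\frac1K\Big)^2\right]+o(1/N),\tag{8}$$
*uniformly over weights obeying any fixed bound on $\sum_\beta|u_\beta|$. For independent examples, $\mathcal E(\bar F)\le\mathcal E(\bar F_u)$ holds exactly, for every $N$ and every $u$.*

2. *$\mathcal E(\bar F)=\mathcal E(f_D)+o(1/N)$. In fact the two predictors themselves agree: $\|\bar F-f_D\|^2=o(1/N)$.*

**Proof** An example in block $\beta$ is used by every network except number $\beta$. Hence (5) and the triangle inequality give, in the norm $\|\cdot\|$,

$$\bar F_u-\phi=\sum_{\alpha=1}^Na_\alpha z_\alpha+o(N^{-1/2}),\qquad a_\alpha=\frac{1-u_\beta}{N-v}=\frac1N-\frac{u_\beta-1/K}{N-v}\quad(\alpha\text{ in block }\beta).\tag{9}$$

With equal weights, every $a_\alpha$ is $1/N$. The sum is then $\bar z_D$, which is also the expansion (5) of $f_D-\phi$. Since $\|\bar z_D\|=O(N^{-1/2})$, part 2 follows from (2).

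For general weights, the $a_\alpha$ sum to one, so orthogonality gives

$$\Big\|\sum_\alpha a_\alpha z_\alpha\Big\|^2=\sigma_n^2m\Big[\frac1N+\sum_\alpha\Big(a_\alpha-\frac1N\Big)^2\Big].$$

Together with (2) and (9), this is (8).

Finally, for independent examples, permuting the blocks preserves the law of $D$ and permutes the networks. Thus the convex function $u\mapsto\mathcal E(\bar F_u)$ is symmetric. The $K$ cyclic shifts of $u$ average to equal weights, so Jensen's inequality gives $\mathcal E(\bar F)\le\mathcal E(\bar F_u)$. ■

The last step is the standard combination of exchangeability and convexity; see (Mattei & Garreau, 2025) for its use with ensembles. It needs neither (A2) nor (A3). It matters for leave-one-out, where nonnegative weights change the explicit part of (8) by only $O(1/N^2)$, so that an $o(1/N)$ expansion cannot rank them.

For a fixed regularizer, the effective number of weights in (Hansen & Larsen, 1996) is $m+O(1/N)$. Their formulas (20) and (28) are therefore recovered as well.

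The proofs remain valid if $R$ is multiplied by a factor $o(\sqrt N)$. They also cover multiple outputs: take $\boldsymbol h$ to be the transposed Jacobian, put $z_\alpha=2\boldsymbol h^\top\boldsymbol H^{-1}\boldsymbol h(\boldsymbol x_\alpha)\boldsymbol n_\alpha$, and replace $\sigma_n^2m$ by $\|z_1\|^2$.

## 4 Examples

These examples explain the hypotheses and play no part in the proof. In each, $K=2$, the input is constant, and $\Delta=\mathcal E(\bar F)-\mathcal E(f_D)$ fails to be $o(1/N)$. Except in the last, $\phi=0$ and $R=0$.

In the first two, the noise is bounded and independent, and $f_S=P(\bar n_S)$, where $P$ is the nearest-point map onto a cone. Independence of the two halves gives

$$\|\bar F\|^2=\tfrac12\|f_{D_1}\|^2+\tfrac12|\langle f_{D_1}\rangle|^2.$$

The map $P$ is positively homogeneous and almost everywhere continuous, with $|P(z)|\le|z|$. The central limit theorem, together with bounded fourth moments of $\sqrt N\bar n_S$, gives

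$$N\Delta\to|\langle P(Z)\rangle|^2,\tag{10}$$

where $Z$ is centered Gaussian with the covariance of the noise.

**Without (A2).** Train $F=w^2$ on $W=[-1,1]$, with noise $\pm1$. Here $\boldsymbol H=0$ and $P(z)=\max(z,0)$, so $N\Delta\to1/(2\pi)$.

**Without (A3).** Take two outputs, noise uniform on $[-1,1]^2$, and an unrestricted weight $w\in\mathbb R$. Let $F(w)$ be a smooth injective curve with nonzero velocity which meets the disc of radius 3 about the origin in just two pieces. One is the horizontal diameter, with $F(0)=0$. The other descends the upper vertical radius and tends to the origin as $w\to\infty$. The cone consists of the horizontal axis and the upper vertical half-axis. The second coordinate of $\langle P(Z)\rangle$ is positive, and so is the limit (10).

**Without (A1).** Train $F=w$ on $W=[-1,2]$. For independent fair signs $s_0,s_1,\dots$, set $n_1=2s_0$ and $n_{\alpha+2^{j-1}}=s_jn_\alpha$ for $1\le\alpha\le2^{j-1}$. The noise is white, since its terms involve distinct nonempty products of signs. For $N=2^k$, the two halves have equal means unless $s_1=\dots=s_{k-1}=1$ and $s_k=-1$. On this event, of probability $1/N$, the means are $2$ and $-2$, so $f_D=0$ and $\bar F=1/2$. Thus $\Delta=1/(4N)$.

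**A regularizer of size $\sqrt N$.** Let $F=w$ on $\mathbb R$, with $w^\circ=1$ and $R=\sqrt N\,w^2$. Then $f_D=\sum_\alpha y_\alpha/(N+\sqrt N)$ and $\bar F=\sum_\alpha y_\alpha/(N+2\sqrt N)$, so $N\Delta\to3$.

## 5 Conclusion

To first order in mean square, a cross-validation ensemble is a weighted average of orthogonal contributions from the examples. Equal weights on the networks put equal weights on the examples. This choice has the smallest error, and it is the choice made by training on all the data. These two observations prove the theorem of Hansen and Larsen, uniformly from two-fold cross-validation to leave-one-out.

## References

L.E. Baum & M. Katz: "Convergence Rates in the Law of Large Numbers," *Transactions of the American Mathematical Society*, **120**, 108–123, (1965).

B.R. Clarke: "Uniqueness and Fréchet Differentiability of Functional Solutions to Maximum Likelihood Type Equations," *Annals of Statistics*, **11**, 1196–1205, (1983).

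B. Efron: *The Jackknife, the Bootstrap and Other Resampling Plans*, Philadelphia: SIAM, (1982).

J.H. Friedman & P. Hall: "On Bagging and Nonlinear Estimation," *Journal of Statistical Planning and Inference*, **137**, 669–683, (2007).

R. Giordano, W. Stephenson, R. Liu, M.I. Jordan & T. Broderick: "A Swiss Army Infinitesimal Jackknife," *Proceedings of AISTATS*, arXiv:1806.00550, (2019).

L.K. Hansen & J. Larsen: "Linear Unlearning for Cross-Validation," *Advances in Computational Mathematics*, **5**, 269–280, (1996).

K. Knight & G.W. Bassett, Jr.: "Second Order Improvements of Sample Quantiles Using Subsamples," manuscript, University of Toronto, (n.d.).

A.K. Kuchibhotla: "Deterministic Inequalities for Smooth M-estimators," arXiv:1809.05172, (2018).

J. Larsen & L.K. Hansen: "Generalization Performance of Regularized Neural Network Models," *Proceedings of the IEEE Workshop on Neural Networks for Signal Processing IV*, 42–51, (1994).

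Y. Li, A. Ertefaie & M. van der Laan: "The V-fold Jackknife for Semiparametric Inference: Variance Estimation, Confidence Intervals, and Simultaneous Confidence Bands," arXiv:2607.22493, (2026).

P.-A. Mattei & D. Garreau: "Are Ensembles Getting Better All the Time?," *Journal of Machine Learning Research*, **26**, arXiv:2311.17885, (2025).

E. Mourier: "Éléments aléatoires dans un espace de Banach," *Annales de l'Institut Henri Poincaré*, **13**, 161–244, (1953).

J.D. Rosenblatt & B. Nadler: "On the Optimality of Averaging in Distributed Statistical Learning," *Information and Inference*, **5**, 379–404, (2016).

Y. Zhang, J.C. Duchi & M.J. Wainwright: "Communication-Efficient Algorithms for Statistical Optimization," *Journal of Machine Learning Research*, **14**, 3321–3363, (2013).
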